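\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem,geometry,mathtools,mathrsfs,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{assWI}{Assumption (WI)}
\newtheorem*{assNR}{Assumption (NR)}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\R}{\mathbb R}
\newcommand{\di}{\mathrm d}
\newcommand{\trn}{\mathsf T}
\newcommand{\Sym}{\mathscr S}
\newcommand{\bs}{\boldsymbol}
\newcommand{\fc}{\mathfrak c}
\newcommand{\ia}[1]{\langle #1\rangle}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\se}{\mathsf e}
\newcommand{\sw}{\mathsf w}
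\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Long-time limits of LQ Nash systems without monotonicity]{A sharp criterion for the long-time stability of weakly interacting linear-quadratic Nash systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic solutions of linear-quadratic $N$-player Nash systems with bounded data and sufficiently weak interactions, assuming no monotonicity. We show that an explicit non-resonance condition is necessary and sufficient for the Lipschitz constant of the feedback and the covariance of the equilibrium state to be bounded independently of $N$ and of the horizon. Under this condition the solution converges exponentially fast to a solution of the ergodic Nash system. We also prove that, within any prescribed bounds on those two quantities, the ergodic system has at most one quadratic solution once the interactions are weak enough, and that the bound on the covariance cannot be omitted. This extends a theorem of Redaelli on strongly displacement monotone data with mean-field-like scaling, and improves its rate of convergence to an asymptotically optimal one.
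\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the Nash system
\begin{equation}\label{NS}
\begin{dcases}
-\partial_t u^i-\Delta u^i+\frac12|D_iu^i|^2+\sum_{j\neq i}D_ju^j\cdot D_ju^i=Q_{f^i}\\
u^i(T,\cdot)=Q_{g^i},
\end{dcases}
\qquad i\in\{1,\dots,N\},
\end{equation}
posed on $[0,T]\times(\R^d)^N$, and with its ergodic version
\begin{equation}\label{ENS}
\gamma^i-\Delta v^i+\frac12|D_iv^i|^2+\sum_{j\neq i}D_jv^j\cdot D_jv^i=Q_{f^i},\qquad i\in\{1,\dots,N\}.
\end{equation}
Here $f^i$ and $g^i$ lie in the space $\Sym(Nd)$ of real symmetric $Nd\times Nd$ matrices, and $Q_h(\bs x)\defeq\frac12h\bs x\cdot\bs x$. In the underlying game, player $i$ steers $\di X^i_t=\alpha^i_t\,\di t+\sqrt2\,\di W^i_t$, the $W^i$ being independent Brownian motions, so as to minimise
\[
\mathbb E\biggl[\int_0^T\Bigl(\frac12|\alpha^i_t|^2+Q_{f^i}(\bs X_t)\Bigr)\di t+Q_{g^i}(\bs X_T)\biggr].
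\]
A solution of \eqref{NS} provides the closed-loop Nash equilibrium $\alpha^i_t=-D_iu^i(t,\bs X_t)$.

The behaviour of Nash systems as $N\to\infty$ can be studied through the master equation \cite{CDLL}, or through estimates on the system itself that do not deteriorate with $N$. The second route was taken by Cirant and Redaelli \cite{CR1,CR2} and by Cirant, Jackson and Redaelli \cite{CJR}, with constants that depend on $T$. Estimates uniform in both $N$ and $T$ were then obtained by Redaelli \cite[Theorem~2.4]{Red}. He considers data with mean-field-like scaling such that both $f$ and $g$ are strongly displacement monotone. For large $N$, he proves that \eqref{NS} has on every horizon a quadratic solution with the same two properties, and that it converges exponentially fast to a solution of \eqref{ENS}. The limit is unique among the quadratic solutions that obey the same scaling and monotonicity bounds.

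Our aim is to find the exact condition behind this result. We improve it in four respects.
\begin{itemize}[leftmargin=*]
\item Monotonicity is replaced by a \emph{non-resonance} condition. For weak enough interactions, this is necessary and sufficient for uniform bounds on the feedback and on the covariance of the state (Theorem~\ref{main}). When $g=0$, it asks for a resolvent bound along $(-\infty,0]$ for the matrix $F=(D_{ij}Q_{f^i})_{i,j}$. Monotonicity confines the whole numerical range of $F$ to the right half-plane.
\item Uniqueness for \eqref{ENS} holds among all quadratic solutions with those uniform bounds. Neither scaling nor monotonicity is required of the solution (Theorem~\ref{erg}).
\item The mean-field-like scaling is replaced by the smallness of a single interaction parameter $\epsilon$. On a $k$-regular graph $\epsilon$ is of order $k^{-1/2}$, whatever $N$ is.
\item If $F\geq M_fI$ with $M_f>0$, the rate of convergence is $2\sqrt{M_f}-O(\epsilon)$, and the monotonicity constant of $g$ only has to exceed $-\sqrt{M_f}$. Neither $2\sqrt{M_f}$ nor $-\sqrt{M_f}$ can be improved (Corollary~\ref{mono} and Remark~\ref{sharp}).
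\end{itemize}
For a class of scalar heterogeneous mean field games with no terminal cost, the criterion reduces to the positivity of one explicit function, and we identify the large-population limit of the feedbacks uniformly in time (Theorem~\ref{lim}).

The closest precedent for a necessary and sufficient condition is due to Huang and Zhou \cite{HZ}. For symmetric players on a fixed horizon, they characterise the solvability of the game with bounds uniform in $N$ by that of a non-symmetric Riccati equation. They also study the long-time behaviour of this limit equation. On networks, closed-loop equilibria on a fixed horizon are computed in \cite{LS} for a particular model on transitive graphs, and estimated in \cite{CJR} for nonlinear semi-monotone games. On regular graphs the latter work needs a degree at least of order $\sqrt N$; an extension in its spirit is announced in \cite{Red}. Recent long-time results for $N$ players include \cite{CZ,TZ}, on open-loop equilibria of nonlinear displacement monotone games, and \cite{CJ}, on linear-quadratic games in which each player uses only his own state, as in \cite{BP}. Spectral conditions for open-loop games in discrete time are given in \cite{SHNK}. For fixed $N$, weakly coupled algebraic Riccati systems have been treated perturbatively, near the decoupled solution; see for instance \cite{Muk}.

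We borrow two ideas. Closing a loop of assumed and improved bounds is the strategy of \cite{CR1,Red}, and regarding the closed-loop system as a perturbation of the open-loop one is the strategy of \cite{CJR}. We combine them in operator norms, where exponential decay of propagators can take the place of monotonicity. Uniqueness for \eqref{ENS} calls for a different argument, because a stationary solution is not known to be close to anything. We show that each player is either almost decoupled from the others or coupled with them at order one, and we exclude the second possibility by a trace inequality. Throughout, we only consider solutions that are quadratic forms in space, up to additive terms independent of $\bs x$.

\section{Assumptions and summary of the main results}

Let $P_i$ be the orthogonal projection of $(\R^d)^N$ onto its $i$-th factor, and $P_i^\perp\defeq I-P_i$. We write $\|\cdot\|=\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Inequalities between matrices, symmetric or not, refer to their quadratic forms. For a family $w=(w^i)_i$ of matrices we set
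\[
\|w\|_*\defeq\sup_{|\bs x|=1}\Bigl(\sum_i|w^i\bs x|^2\Bigr)^{1/2}.
\]
To $h\in\Sym(Nd)^N$ we associate
\[
B(h)\defeq\sum_iP_ih^i,\qquad w^i(h)\defeq P_i^\perp h^i,\qquad r^i(h)\defeq P_i^\perp h^iP_i^\perp,
\]
and the \emph{interaction strength}
\[
\ia h\defeq\max\Bigl\{\|w(h)\|_*,\ \max_i\|P_i^\perp B(h)P_i\|\Bigr\}.
\]
We put $F\defeq B(f)$ and $G\defeq B(g)$. Our standing assumption is one of \emph{weak interaction}.

\begin{assWI}
For some $L>0$ and $\epsilon\in(0,1)$, we have $\|F\|,\|G\|\leq L$ and $\ia f,\ia g\leq\epsilon$.
\end{assWI}

The bound $\|w(f)\|_*\leq\epsilon$ reads $\sum_i\sum_{j\neq i}|D_jQ_{f^i}(\bs x)|^2\leq\epsilon^2|\bs x|^2$. The other half of $\ia f\leq\epsilon$ limits the effect of any one player on the marginal costs of the others.

\begin{rmk}[Mean-field-like data]\label{rmkMF}
The data of \cite{Red} are of the form $f^i\otimes I_d$, $g^i\otimes I_d$, so they reduce to the case $d=1$. The scaling assumed there is a bound, independent of $N$, on $\cM(f)$ and $\cM(g)$, where
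\[
\cM(h)\defeq\max_i\Bigl(|h^i_{ii}|^2+N\sum_{k\neq i}\bigl(|h^k_{ki}|^2+|h^i_{ik}|^2\bigr)\Bigr)+N\sum_i\|r^i(h)\|_2^2 .
\]
Separating the diagonal of $B(h)$ from the rest, and writing $w^i(h)=w^i(h)P_i+r^i(h)$, one finds
\begin{equation}\label{MFWI}
\begin{gathered}
\|B(h)\|\leq2\sqrt{\cM(h)},\qquad \ia h\leq2\sqrt{\cM(h)/N},\\
\cM(h)\leq\|B(h)\|^2+2N\ia h^2+N\sum_i\|r^i(h)\|_2^2 .
\end{gathered}
\end{equation}
Such data therefore satisfy (WI) with $\epsilon=O(N^{-1/2})$.
\end{rmk}

\begin{rmk}[Networks]\label{rmknet}
Let $\sw$ be an $N\times N$ matrix with zero diagonal and $\|\sw\|\leq1$, and let
\begin{equation}\label{net}
Q_{f^i}(\bs x)=\tfrac12\sa_i|x^i|^2+\sfb_i\,x^i\cdot\bar x^i+\tfrac12\se_i|\bar x^i|^2,\qquad \bar x^i\defeq\sum_j\sw_{ij}x^j .
\end{equation}
Then $F=(\diag(\sa_i)+\diag(\sfb_i)\sw)\otimes I_d$, and $D_jQ_{f^i}=\sw_{ij}(\sfb_ix^i+\se_i\bar x^i)$ for $j\neq i$. Hence $\ia f\leq(\max_i|\sfb_i|+\max_i|\se_i|)\delta$, where $\delta$ is the largest Euclidean norm of a row or a column of $\sw$. For the normalised adjacency matrix of a $k$-regular graph, $\delta=k^{-1/2}$.
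\end{rmk}

To state the \emph{non-resonance} condition, let $Y$ solve the linear matrix equation
\[
\ddot Y=FY,\qquad Y(0)=I,\qquad \dot Y(0)=G .
\]

\begin{assNR}
For some $\mu>0$ and all $\bs x\in(\R^d)^N$,
\begin{align}
|(F+\tau I)\bs x|&\geq\mu|\bs x|\qquad\forall\,\tau\geq0,\tag{NR1}\label{NR1}\\
|Y(s)\bs x|&\geq\mu|\bs x|\qquad\forall\,s\geq0.\tag{NR2}\label{NR2}
\end{align}
\end{assNR}

By Lemma~\ref{sqrt} below, \eqref{NR1} implies that $F$ has a principal square root $A$ and that
\begin{equation}\label{Kk}
\|e^{-sA}\|\leq Ke^{-\kappa s}\qquad\forall\,s\geq0,
\end{equation}
for some $K,\kappa>0$ which can be chosen to depend only on $L$ and $\mu$. The same lemma shows that, if $G=0$, then \eqref{NR1} implies \eqref{NR2} with a smaller $\mu$.

\begin{rmk}[A non-monotone example]
Split $N=3k$ players into three groups of equal size, arranged in a cycle. In \eqref{net}, let $\bar x^i$ be the average over the group following that of $i$, and take $\sa_i=1$, $\sfb_i=\sfb>0$, $\se_i=0$ and $g=0$. Then $F$ is normal, with eigenvalues among $1$, $1+\sfb$ and $1+\sfb e^{\pm2\pi\mathrm i/3}$. So (NR) holds for every $\sfb>0$, uniformly in $N$. For $\sfb>2$ two of these numbers have negative real part, and $F$ is not monotone for any scalar product.
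\end{rmk}

We look for solutions to \eqref{NS} of the form
\begin{equation}\label{ansatz}
u^{T,i}(t,\bs x)=Q_{c^i(T-t)}(\bs x)+\int_0^{T-t}\tr c^i(s)\,\di s .
\end{equation}
In terms of the remaining time $s=T-t$, all horizons are then described by one Cauchy problem in $\Sym(Nd)^N$:
\begin{equation}\label{Ric}
\dot c^i+B(c)^\trn c^i+c^iB(c)-B(c)^\trn P_iB(c)=f^i,\qquad c^i(0)=g^i .
\end{equation}
It has a unique maximal solution, which we call \emph{global} if it is defined on $[0,\infty)$. A \emph{stationary solution} is a constant solution $\fc$ of the differential equation in \eqref{Ric}. Stationary solutions correspond to quadratic solutions of \eqref{ENS}, through $v^i=Q_{\fc^i}+\mathrm{const}$ and $\gamma^i=\tr\fc^i$.

\begin{defn}
Let $R\geq1$. A global or stationary solution $c$ is \emph{$R$-stable} if $\|B(c(s))\|\leq R$ for all $s\geq0$ and if, for every $T>0$, the equilibrium state
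\[
\di\bs X_t=-B(c(T-t))\bs X_t\,\di t+\sqrt2\,\di\bs W_t,\qquad\bs X_0\ \text{deterministic},
\]
satisfies $\Cov(\bs X_t)\leq RI$ for all $t\in[0,T]$.
\end{defn}

A similar class is used in \cite{CZ} for open-loop equilibria. If $B(c)\geq MI$ with $M>0$, the covariance is at most $M^{-1}I$. Thus all the solutions considered in \cite[Theorem~2.4]{Red} are $R$-stable, with $R$ independent of $N$.

The size of $r^i(c)$ will be measured by
\[
\theta^i_p\defeq\epsilon^2+\|r^i(f)\|_p+\|r^i(g)\|_p,\qquad p\in\{1,2,\infty\}.
\]
We can now state our main result. None of its constants depends on $N$ or $T$.

\begin{thm}\label{main}
Let Assumption \textup{(WI)} hold. Suppose that \textup{(NR)} holds, and let $K,\kappa>0$ satisfy \eqref{Kk}. There are $\epsilon_0,C>0$, depending only on $d,L,\mu,K,\kappa$, such that the following is true if $\epsilon\leq\epsilon_0$.
\begin{enumerate}[leftmargin=*,label=\textup{(\alph*)}]
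\item The solution $c$ of \eqref{Ric} is global and $C$-stable. In particular, \eqref{NS} has a unique solution of the form \eqref{ansatz} for every $T>0$. For all $s$, $i$ and $p$,
\[
\|B(c(s))-\dot Y(s)Y(s)^{-1}\|\leq C\epsilon^2,\qquad\ia{c(s)}\leq C\epsilon,\qquad\|r^i(c(s))\|_p\leq C\theta^i_p .
\]
\item There is a $C$-stable stationary solution $\fc$ with $\|B(\fc)-A\|\leq C\epsilon^2$ such that, setting $z(s)\defeq c(s)-\fc$ and $\nu\defeq2\kappa-C\epsilon\geq\kappa$,
\begin{equation}\label{conv}
\|B(z(s))\|+\frac{\ia{z(s)}}{\epsilon(1+s)}+\frac{\|r^i(z(s))\|_p}{\theta^i_p(1+s)^2}\leq Ce^{-\nu s}.
\end{equation}
The pairs $v^i\defeq Q_{\fc^i}+\int_0^\infty\tr z^i$, $\gamma^i\defeq\tr\fc^i$ solve \eqref{ENS} and, with $s=T-t$,
\begin{equation}\label{value}
|u^{T,i}(t,\bs x)-v^i(\bs x)-s\gamma^i|\leq C(1+s)^2e^{-\nu s}\bigl(1+\theta^i_1+|x^i|^2+\theta^i_\infty|P_i^\perp\bs x|^2\bigr).
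\end{equation}
\end{enumerate}
Conversely, assume only \textup{(WI)}.
\begin{enumerate}[resume,leftmargin=*,label=\textup{(\alph*)}]
\item For every $R\geq1$ there are $\epsilon_1,\mu>0$, depending only on $L$ and $R$, with the following property. If $\epsilon\leq\epsilon_1$ and the solution of \eqref{Ric} is global and $R$-stable, then \textup{(NR)} holds with this $\mu$.
\end{enumerate}
\end{thm}

Consider a sequence of games with $d$ and $L$ fixed and $\epsilon\to0$. By the theorem, the solutions are eventually $R$-stable for some fixed $R$ if and only if (NR) eventually holds for some fixed $\mu$. For the ergodic system the corresponding criterion is \eqref{NR1} alone.

\begin{thm}\label{erg}
Suppose that $\|F\|\leq L$ and $\ia f\leq\epsilon$.
\begin{enumerate}[leftmargin=*,label=\textup{(\alph*)}]
\item If \eqref{NR1} holds and $\epsilon\leq\epsilon_0$, there is a $C$-stable stationary solution. Here $\epsilon_0,C>0$ depend only on $d,L,\mu$.
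\item For every $R\geq1$ there are $\epsilon_2,C>0$, depending only on $d,L,R$, such that for $\epsilon\leq\epsilon_2$ there is at most one $R$-stable stationary solution $\fc$. If it exists, then $\ia\fc\leq C\epsilon$ and \eqref{NR1} holds with $\mu=1/(2R^3)$.
\end{enumerate}
\end{thm}

\begin{rmk}[The covariance bound is needed for uniqueness]
Let $d=1$, $N\geq4$, $\bar x\defeq\frac1N\sum_jx^j$ and $Q_{f^i}=\frac12|x^i|^2-\bar x^2$. Then $F\geq\frac12I$ and $\cM(f)$ is bounded, so $f$ meets the assumptions of \cite{Red}. For $v^i=\frac12|x^i|^2+\frac N2(q-1)\bar x^2$ one computes
\[
\frac12|D_iv^i|^2+\sum_{j\neq i}D_jv^jD_jv^i=\frac12|x^i|^2+\frac12(q-1)\bigl((2N-1)q+1\bigr)\bar x^2 .
\]
We get a solution of \eqref{ENS} whenever $(2N-1)q^2-2(N-1)q+1=0$. This equation has two roots $q_\pm\in(0,1)$, with $q_+\to1$ and $q_-\sim1/(2N)$. The matrix $B(\fc)$ is symmetric with eigenvalues $1$ and $q_\pm$. Both feedbacks are therefore $1$-Lipschitz and admit an invariant law. The covariance of the second law has norm $1/q_-\sim2N$.
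\end{rmk}

The next statement specialises Theorem~\ref{main} to each of the two assumptions of \cite{Red}.

\begin{cor}\label{mono}
\begin{enumerate}[leftmargin=*,label=\textup{(\alph*)}]
\item Assume \textup{(WI)}, $F\geq M_fI$ and $G\geq M_gI$, where $M_f>0$ and $M_g>-\sqrt{M_f}$. Then \textup{(NR)} holds with $\mu$ depending only on $M_f$ and $M_g$, and \eqref{Kk} holds with $K=1$ and $\kappa=\sqrt{M_f}$. If $\epsilon\leq\epsilon_0$, then
\[
B(c(s))\geq\bigl(\min\{M_g,\sqrt{M_f}\}-C\epsilon^2\bigr)I\qquad\forall\,s\geq0 .
\]
\item Assume \textup{(NR)}, $d=1$ and $\cM(f),\cM(g)\leq C_0$. Then Theorem~\ref{main} applies for $N\geq N_0$, with $\epsilon=2\sqrt{C_0/N}$, and
\[
\cM(c(s))\leq C,\qquad\cM(c(s)-\fc)\leq C(1+s)^4e^{-2\nu s}\qquad\forall\,s\geq0,
\]
where $N_0$ and $C$ depend only on $C_0,\mu,K,\kappa$.
\end{enumerate}
\end{cor}

Together with Theorem~\ref{erg}, this contains \cite[Theorems~2.5 and~2.6]{Red}, which are the Riccati form of the main theorem there. The exponent stated in that paper for the decay of $\cM(c-\fc)$ is a number $M<\min\{M_g,\sqrt{M_f/2}\}$. Ours is $2\nu=4\sqrt{M_f}-O(N^{-1/2})$.

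\begin{rmk}[Sharpness]\label{sharp}
Let $f^i=\kappa^2P_i$ and $g^i=M_gP_i$. Then $c^i=(\dot\psi/\psi)P_i$, where
\begin{equation}\label{psi}
\psi(s)\defeq\cosh(\kappa s)+\frac{M_g}\kappa\sinh(\kappa s).
\end{equation}
This solution blows up if $M_g<-\kappa$, and is not stable if $M_g=-\kappa$. If $-\kappa<M_g\neq\kappa$, it converges exactly at rate $2\kappa$.

As for the weights in \eqref{value}, bounds on $\cM(f)$ and $\cM(g)$ give $\theta^i_1=O(1)$ and $\theta^i_\infty=O(N^{-1/2})$. If the entries of $r^i(f)$ and $r^i(g)$ are $O(N^{-2})$, then $\theta^i_\infty=O(N^{-1})$, which is the weight that appears in \cite[Theorem~2.4(b)]{Red}. Without such a condition, the order $N^{-1/2}$ is the best one compatible with a constant independent of $N$. Indeed, if $f^i=g^i=P_i$ except for $g^1=P_1+N^{-1/2}P_2$, then $z^1(s)=N^{-1/2}e^{-2s}P_2$.
\end{rmk}

Our last result concerns heterogeneous mean field games. Let $d=1$ and $g=0$, and let $\sa,\sfb,\se\colon[0,1]\to\R$ be Lipschitz, with $\sa>0$. Let $\lambda^1_N,\dots,\lambda^N_N\in[0,1]$ be labels whose empirical measures $m_N$ converge weakly to a measure $m$. Define $f$ by \eqref{net}, with $\sw_{ij}=1/N$ for $j\neq i$ and $(\sa_i,\sfb_i,\se_i)=(\sa,\sfb,\se)(\lambda^i_N)$, and call $c_N$ the solution of \eqref{Ric}. Set
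\[
\Theta(\tau)\defeq1+\int\frac{\sfb(\lambda)}{\sa(\lambda)+\tau}\,m(\di\lambda),\qquad\tau\geq0 .
\]
We also need the measures $n_s\defeq\frac2s\sum_{l\geq0}\delta_{(l+1/2)\pi/s}$, for $s\in(0,\infty)$, and $n_\infty\defeq\frac2\pi\,\di\omega$ on $(0,\infty)$.

\begin{thm}\label{lim}
In the setting just described, the following hold.
\begin{enumerate}[leftmargin=*,label=\textup{(\alph*)}]
\item There is $R$ such that $c_N$ is global and $R$-stable for all large $N$ if and only if $\Theta>0$ on $[0,\infty)$. The same condition characterises the existence, for some $R$ and all large $N$, of an $R$-stable stationary solution.
\item Suppose that $\Theta>0$ on $[0,\infty)$, and write $c_N(\infty)$ for the limit of $c_N$. For $s\in(0,\infty]$ let
\[
\varphi_s\defeq\sqrt\sa\tanh(s\sqrt\sa),\qquad
k_s(\lambda,\lambda')\defeq\int\frac{\omega^2\,\sfb(\lambda)\,n_s(\di\omega)}{\Theta(\omega^2)(\sa(\lambda)+\omega^2)(\sa(\lambda')+\omega^2)} .
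\]
Then there is $C$ such that, for all large $N$,
\[
\sup_{s\in(0,\infty]}\Bigl\|B(c_N(s))-\Bigl(\varphi_s(\lambda^i_N)\delta_{ij}+\frac1Nk_s(\lambda^i_N,\lambda^j_N)\Bigr)_{i,j}\Bigr\|\leq C\Bigl(\frac1N+W_1(m_N,m)\Bigr),
\]
where $W_1$ is the $1$-Wasserstein distance.
\end{enumerate}
\end{thm}

Since $\varphi_s\to\varphi_\infty$ and $k_s\to k_\infty$ as $s\to\infty$, the long-time and large-population limits of the feedbacks commute. To compare with monotonicity, take $\sa\equiv1$. The criterion is then $\int\sfb\,\di m>-1$, whereas $F\geq0$ for large $N$ forces $(\int\sfb^2\,\di m)^{1/2}\leq2+\int\sfb\,\di m$.

\section{A priori estimates for the Riccati system}

In this section we prove parts (a) and (b) of Theorem~\ref{main}, and Corollary~\ref{mono}.

\subsection{Splitting of the system}

Let $M$ be a continuous matrix-valued function on an interval starting at $0$. For $\sigma\leq s$, define the propagators $U_M(s,\sigma)$ and $V_M(\sigma,s)$ by
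\[
\partial_sU_M=-M(s)U_M,\qquad\partial_sV_M=-V_MM(s),\qquad U_M(\sigma,\sigma)=V_M(\sigma,\sigma)=I .
\]
Note that $U_{M^\trn}(s,\sigma)=V_M(\sigma,s)^\trn$. If $\dot Z+MZ+ZM'=H$, then
\begin{equation}\label{duh}
Z(s)=U_M(s,0)Z(0)V_{M'}(0,s)+\int_0^sU_M(s,\sigma)H(\sigma)V_{M'}(\sigma,s)\,\di\sigma .
\end{equation}
We say that a family of matrices indexed by $\sigma\leq s$ has \emph{type} $(K,\kappa)$ if its norm is at most $Ke^{-\kappa(s-\sigma)}$.

\begin{lem}\label{pert}
Let $U_M$ have type $(K,\kappa)$. Suppose that $\|M'-M\|\leq\delta+\phi$, where $\delta\geq0$ is a constant, $\phi\geq0$ and $\int\phi\leq\Lambda$. Then $U_{M'}$ has type $(Ke^{K\Lambda},\kappa-K\delta)$. The same holds with $V$ in place of $U$.
\end{lem}

\begin{proof}
By variation of constants, $y(s)\defeq e^{\kappa(s-\sigma)}\|U_{M'}(s,\sigma)\|$ satisfies $y(s)\leq K+K\int_\sigma^s(\delta+\phi)y$. Apply Gronwall's lemma. The claim for $V$ follows by transposition.
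\end{proof}

Given a solution $c$, we abbreviate $B=B(c)$, $w^i=w^i(c)$, $r^i=r^i(c)$, and we set
\[
\rho_i\defeq P_iBP_i^\perp,\qquad M_i\defeq P_i^\perp B^\trn P_i^\perp,\qquad J_i\defeq[B,P_i],\qquad E\defeq\sum_iP_iB^\trn w^i .
\]
For any matrix $H$, the commutator $[H,P_i]=P_i^\perp HP_i-P_iHP_i^\perp$ has norm equal to the larger of the norms of these two terms. Moreover $P_iB(h)P_i^\perp=(w^i(h)P_i)^\trn$ for $h\in\Sym(Nd)^N$. Therefore
\begin{equation}\label{comm}
\ia h=\max\Bigl\{\|w(h)\|_*,\ \max_i\|[B(h),P_i]\|\Bigr\},\qquad\|\rho_i\|\leq\|w\|_* .
\end{equation}
The norm $\|\cdot\|_*$ is suited to formula \eqref{duh} because, for all matrices $U_i$, $H^i$ and $V$,
\begin{equation}\label{star}
\|(U_iH^iV)_i\|_*\leq\max_i\|U_i\|\,\|(H^i)_i\|_*\,\|V\| .
\end{equation}

\begin{lem}\label{split}
Every solution of the differential equation in \eqref{Ric} satisfies
\begin{align}
\dot B+B^2&=F-E,\label{eB}\\
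\dot w^i+M_iw^i+w^iB&=w^i(f),\label{ew}\\
\dot J_i+BJ_i+J_iB&=[F-E,P_i],\label{eJ}\\
\dot r^i+M_ir^i+r^iM_i^\trn&=r^i(f)-\rho_i^\trn\rho_i,\label{er}
\end{align}
and
\begin{equation}\label{eE}
\|E\|\leq\min\bigl\{\|B\|\,\|w\|_*,\ \ia c^2\bigr\}.
\end{equation}
If $V_B$ has type $(K,\kappa)$ and $\|\rho_i\|\leq\delta$, then $U_{M_i}P_i^\perp$ has type $(K,\kappa-K\delta)$.
\end{lem}

\begin{proof}
Since $c^i=P_iB+w^i$, the equation reads $\dot c^i+c^iB+B^\trn w^i=f^i$. Multiplying on the left by $P_i$ and summing over $i$ gives \eqref{eB}; multiplying by $P_i^\perp$ gives \eqref{ew}. The commutator of \eqref{eB} with $P_i$ is \eqref{eJ}. To get \eqref{er}, multiply \eqref{ew} on the right by $P_i^\perp$ and use $w^i=\rho_i^\trn+r^i$. The bound \eqref{eE} follows from $|E\bs x|^2=\sum_i|P_iB^\trn P_i^\perp w^i\bs x|^2$.

Finally, $P_i^\perp(B-\rho_i)^\trn=M_iP_i^\perp$. Hence $P_i^\perp U_{(B-\rho_i)^\trn}$ and $U_{M_i}P_i^\perp$ solve the same Cauchy problem, and coincide. The last claim now follows from Lemma~\ref{pert}.
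\end{proof}

The unknowns and the right-hand sides of \eqref{ew} and \eqref{er} take values in the range of $P_i^\perp$, and those of \eqref{er} are symmetric. So only $U_{M_i}P_i^\perp$ and its transpose occur when \eqref{duh} is applied to these equations, or to their derivatives.

\subsection{Uniform-in-time bounds}

Without the term $E$, equation \eqref{eB} is the Riccati equation of the open-loop game. We solve it by the classical linearisation known as Radon's lemma; see \cite{AFIJ}.

\begin{lem}\label{sqrt}
Let $\|F\|,\|G\|\leq L$ and let \eqref{NR1} hold. Then $F$ has a real principal square root $A$, and there are $C,K,\kappa>0$, depending only on $L$ and $\mu$, such that \eqref{Kk} holds and
\[
\|A\|\leq C,\qquad\|\cosh(sA)^{-1}\|\leq C\qquad\forall\,s\geq0 .
\]
In particular, if $G=0$, then $Y(s)=\cosh(sA)$ satisfies \eqref{NR2} with constant $1/C$. For general $G$, if \eqref{NR2} holds, then $\bar B\defeq\dot YY^{-1}$ satisfies
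\begin{equation}\label{OL}
\dot{\bar B}+\bar B^2=F,\qquad\bar B(0)=G,\qquad\|\bar B(s)-A\|\leq C\|e^{-sA}\| .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{NR1} and $\|F\|\leq L$, we have $\|(F+\omega^2)^{-1}\|\leq C_1/(1+\omega^2)$ for all $\omega\in\R$. As $F$ has no eigenvalue in $(-\infty,0]$, it has a real square root with spectrum in $\{\re\zeta>0\}$, given by
\begin{equation}\label{intA}
A=\frac2\pi\int_0^\infty F(F+\omega^2)^{-1}\,\di\omega
\end{equation}
(see \cite[Chapter~6]{Hig}). Thus $\|A\|\leq LC_1$.

Let $\kappa\defeq\min\{1,1/(4C_1)\}$ and $\zeta=\xi+\mathrm i\omega$ with $0\leq\xi\leq\kappa$. Then $|\zeta^2+\omega^2|\leq2\kappa(1+\omega^2)$, so a Neumann series gives $\|(\zeta^2-F)^{-1}\|\leq2C_1$. Hence $\zeta-A$ has the inverse $(\zeta+A)(\zeta^2-F)^{-1}$. It follows that the spectrum of $A$ lies in the interior of
\[
\Omega\defeq\{\re\zeta\geq\kappa,\ |\zeta|\leq LC_1+1\},
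\]
and that $\|(\zeta-A)^{-1}\|\leq C$ on $\partial\Omega$. On $\Omega$ we have $|e^{-s\zeta}|\leq e^{-\kappa s}$. We also have $|\cosh(s\zeta)|^2=\sinh^2(s\xi)+\cos^2(s\omega)\geq1/C$: use the second term if $s\leq1/(LC_1+1)$, and the first one otherwise. Cauchy's formula on $\partial\Omega$ gives the bounds on $e^{-sA}$ and $\cosh(sA)^{-1}$.

The equation for $\bar B$ is immediate. The derivative of $\dot Y-AY$ is $-A(\dot Y-AY)$, so that $\bar B(s)-A=e^{-sA}(G-A)Y(s)^{-1}$. This proves \eqref{OL}.
\end{proof}

In the next two proofs, $C$ depends only on $d,L,\mu,K,\kappa$ and may change from line to line, and $\epsilon$ is small in terms of the same quantities.

\begin{proof}[Proof of Theorem~\ref{main}\textup{(a)}]
By \eqref{eB} and \eqref{OL}, the difference $Z\defeq B-\bar B$ solves
\begin{equation}\label{eZ}
\dot Z+\bar BZ+ZB=-E,\qquad Z(0)=0 .
\end{equation}
Suppose that $c$ exists on $[0,S]$ and that $\|Z\|+\ia c\leq\delta$ there. Then $\|B(s)-A\|\leq\delta+Ce^{-\kappa s}$. By Lemmas~\ref{pert} and~\ref{split}, on this interval
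\begin{equation}\label{types}
U_{\bar B},\quad U_B,\quad V_B,\quad U_{M_i}P_i^\perp\qquad\text{have type }(C,\kappa-C\delta).
\end{equation}

Take $\delta=\sqrt\epsilon$, so that $\kappa-C\delta\geq\kappa/2$. We apply \eqref{duh} three times. First, \eqref{ew} and \eqref{star} give $\|w\|_*\leq C\epsilon$. Next, $\|E\|\leq\epsilon$ by \eqref{eE}, so \eqref{eJ} gives $\|J_i\|\leq C\epsilon$. By \eqref{comm}, we obtain $\ia c\leq C\epsilon$. This improves the bound on $E$ to $\|E\|\leq C\epsilon^2$, and then \eqref{eZ} gives $\|Z\|\leq C\epsilon^2$.

The constants do not depend on $S$. Hence, for small $\epsilon$, the inequality $\|Z\|+\ia c\leq\sqrt\epsilon$ on $[0,S]$ implies $\|Z\|+\ia c\leq\frac12\sqrt\epsilon$ on $[0,S]$. It holds strictly at $s=0$, so by continuity it holds on the whole interval of existence. Then $c^i=P_iB+w^i$ is bounded, and $c$ is global.

We may now use \eqref{types} on $[0,\infty)$ with $\delta=C\epsilon$. The covariance of the equilibrium state is
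\begin{equation}\label{cov}
\Cov(\bs X_t)=2\int_{T-t}^TV_B(T-t,s)V_B(T-t,s)^\trn\,\di s,
\end{equation}
so $c$ is $C$-stable. Finally, $\rho_i$ has rank at most $d$, whence $\|\rho_i^\trn\rho_i\|_p\leq C\epsilon^2$. Applying \eqref{duh} to \eqref{er} yields $\|r^i\|_p\leq C\theta^i_p$.
\end{proof}

\subsection{Long-time convergence}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(b)}]
We estimate $\alpha\defeq\|\dot B\|$ and $\beta\defeq\ia{\dot c}$. Equations \eqref{eB}--\eqref{er} at $s=0$ give $\alpha(0)\leq C$, $\beta(0)\leq C\epsilon$ and $\|\dot r^i(0)\|_p\leq C\theta^i_p$. Differentiating the first three, we get
\begin{align*}
\ddot B+B\dot B+\dot BB&=-\dot E,\\
\ddot w^i+M_i\dot w^i+\dot w^iB&=-\dot M_iw^i-w^i\dot B,\\
\ddot J_i+B\dot J_i+\dot J_iB&=-\dot BJ_i-J_i\dot B-[\dot E,P_i].
\end{align*}
As in \eqref{eE}, $\|\dot E\|\leq2\ia c\beta\leq C\epsilon\beta$. All three right-hand sides are thus bounded by $C\epsilon(\alpha+\beta)$, the second one in the norm $\|\cdot\|_*$. By \eqref{duh} and \eqref{types}, with $\nu_0=2\kappa-C\epsilon$,
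\[
e^{\nu_0s}\alpha(s)\leq C+C\epsilon\int_0^se^{\nu_0\sigma}(\alpha+\beta)\,\di\sigma,\qquad
e^{\nu_0s}\beta(s)\leq C\epsilon+C\epsilon\int_0^se^{\nu_0\sigma}(\alpha+\beta)\,\di\sigma .
\]
Gronwall's lemma gives $\alpha+\beta\leq Ce^{-\nu s}$, with $\nu=\nu_0-C\epsilon\geq\kappa$. Inserting this in the second inequality, we find $\beta\leq C\epsilon(1+s)e^{-\nu s}$. Next,
\[
\ddot r^i+M_i\dot r^i+\dot r^iM_i^\trn=-\dot M_ir^i-r^i\dot M_i^\trn-\dot\rho_i^\trn\rho_i-\rho_i^\trn\dot\rho_i .
\]
In the norm $\|\cdot\|_p$, the right-hand side is at most $C(\theta^i_p\alpha+\epsilon\beta)\leq C\theta^i_p(1+s)e^{-\nu s}$. Hence $\|\dot r^i\|_p\leq C\theta^i_p(1+s)^2e^{-\nu s}$.

It follows that $c$ has a limit $\fc$, which is a stationary solution because $\dot c\to0$. Integrating the above bounds over $[s,\infty)$ gives \eqref{conv}. Part (a) and \eqref{OL} give $\|B(\fc)-A\|\leq C\epsilon^2$, so $\fc$ is $C$-stable by Lemma~\ref{pert} and \eqref{cov}. Finally,
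\[
u^{T,i}(t,\bs x)-v^i(\bs x)-s\gamma^i=Q_{z^i(s)}(\bs x)-\int_s^\infty\tr z^i .
\]
Here $|\tr z^i|\leq d\|B(z)\|+\|r^i(z)\|_1$ and
\[
2|Q_{z^i}(\bs x)|\leq\|B(z)\|\,|x^i|^2+2\ia z\,|x^i|\,|P_i^\perp\bs x|+\|r^i(z)\|\,|P_i^\perp\bs x|^2 .
\]
Since $\epsilon^2\leq\theta^i_\infty$, estimate \eqref{value} follows from \eqref{conv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mono}]
(a) Condition \eqref{NR1} holds with constant $M_f$. Let $\kappa=\sqrt{M_f}$ and let $\psi$ be as in \eqref{psi}; note that $\psi\geq\min\{1,1+M_g/\kappa\}>0$. Fix a unit vector $\bs x$, and set $\bs y=Y\bs x$ and $\phi=|\bs y|$. As long as $\phi>0$,
\[
\phi\ddot\phi=|\dot{\bs y}|^2-\dot\phi^2+F\bs y\cdot\bs y\geq\kappa^2\phi^2 .
\]
So $\dot\phi\psi-\phi\dot\psi$ is non-decreasing, and its initial value is $G\bs x\cdot\bs x-M_g\geq0$. Therefore $\dot\phi/\phi\geq\dot\psi/\psi$ and $\phi\geq\psi$. In particular $\phi$ never vanishes, and \eqref{NR2} holds.

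Since $\dot\phi/\phi=\bar B\bs y\cdot\bs y/|\bs y|^2$ and $Y$ is invertible, we also get $\bar B\geq(\dot\psi/\psi)I$. The function $\dot\psi/\psi$ goes monotonically from $M_g$ to $\kappa$. By \eqref{OL}, $A=\lim_{s\to\infty}\bar B(s)\geq\kappa I$, which gives $\|e^{-sA}\|\leq e^{-\kappa s}$. The lower bound on $B(c)$ follows from Theorem~\ref{main}(a).

(b) We have $N\sum_i(\theta^i_2)^2\leq3(N^2\epsilon^4+2C_0)\leq C$. It remains to combine \eqref{MFWI} with parts (a) and (b) of Theorem~\ref{main}.
\end{proof}

\section{Structure of stable solutions}

We now drop Assumption (NR) and start instead from an $R$-stable solution.

\subsection{Necessity of non-resonance}

The first half of the next lemma is Datko's argument \cite{Dat}, with explicit constants.

\begin{lem}\label{datko}
If $c$ is $R$-stable, then $V_B$ has type $(R,1/R)$. If in addition $\sup_s\|E(s)\|\leq1/(4R^3)$, then \eqref{NR1} holds with $\mu=1/(2R^3)$.
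\end{lem}

\begin{proof}
By \eqref{cov}, we have $2\int_s^\infty|V_B(s,s')^\trn\bs\xi|^2\,\di s'\leq R|\bs\xi|^2$ for all $s$ and $\bs\xi$. Fix $\sigma$ and $\bs x$, and for $s\geq\sigma$ let
\[
\bs y(s)\defeq V_B(\sigma,s)^\trn\bs x,\qquad\Psi(s)\defeq2\int_s^\infty|\bs y|^2 .
\]
Since $\bs y(s')=V_B(s,s')^\trn\bs y(s)$ for $s'\geq s$, we get $\Psi\leq R|\bs y|^2$. Since $|\bs y(s')|\geq e^{-R(s'-s)}|\bs y(s)|$, we get $\Psi\geq|\bs y|^2/R$. Thus $\dot\Psi\leq-2\Psi/R$, and $|\bs y(s)|^2\leq R^2e^{-2(s-\sigma)/R}|\bs x|^2$. This is the first claim.

Fix $\tau\geq0$ and $s>0$. The matrix $\Phi(t)\defeq V_B(s-t,s)$ satisfies $\Phi(0)=I$ and $\dot\Phi=-B(s-t)\Phi$. By \eqref{eB}, it solves $\ddot\Phi=(F-E(s-t))\Phi$. Let $\chi(t)\defeq\sin(\sqrt\tau t)/\sqrt\tau$, with $\chi(t)=t$ if $\tau=0$. Two integrations by parts give
\[
(F+\tau)\int_0^s\chi\Phi\,\di t=I+\int_0^s\chi(t)E(s-t)\Phi(t)\,\di t+\chi(s)\dot\Phi(s)-\dot\chi(s)\Phi(s).
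\]
We have $|\chi(t)|\leq t$, $|\dot\chi|\leq1$ and $\int_0^st\|\Phi(t)\|\,\di t\leq R^3$. For large $s$, the right-hand side is therefore within $1/2$ of $I$. Hence the square matrix $F+\tau$ has a right inverse, and so an inverse, of norm at most $2R^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(c)}]
Here constants depend only on $L$ and $R$. Suppose that $\|w\|_*\leq1/(2R^2)$ on $[0,S]$. By \eqref{comm} and Lemmas~\ref{split} and~\ref{datko}, $U_{M_i}P_i^\perp$ has type $(R,1/(2R))$ there, and \eqref{ew} gives $\|w\|_*\leq C\epsilon$. For small $\epsilon$, continuity shows that this bound holds on $[0,\infty)$. By \eqref{eE} we get $\|E\|\leq C\epsilon$, and Lemma~\ref{datko} yields \eqref{NR1}.

Let $A$, $K$, $\kappa$ be given by Lemma~\ref{sqrt}. The difference $D\defeq B-A$ solves $\dot D+AD+DB=-E$. By \eqref{duh},
\[
\|B(s)-A\|\leq Ce^{-\kappa s}+C\epsilon .
\]
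Let $[0,S^*)$ be the largest interval on which $Y$ is invertible. On it, $\bar B=\dot YY^{-1}$ is defined and $Z=B-\bar B$ solves \eqref{eZ}. As long as $\|Z\|\leq\sqrt\epsilon$, Lemma~\ref{pert} shows that $U_{\bar B}$ and $V_{\bar B}$ have type $(C,\kappa/2)$, and then \eqref{eZ} gives $\|Z\|\leq C\epsilon$. By continuity, these bounds hold on all of $[0,S^*)$. Now $Y(s)^{-1}=V_{\bar B}(0,s)$, so $\|Y^{-1}\|\leq C$ on $[0,S^*)$. This forces $S^*=\infty$ and proves \eqref{NR2}.
\end{proof}

\subsection{Rigidity of stationary solutions}

In the previous proof, the smallness of $w$ was carried forward from $s=0$. A stationary solution offers no such starting point.

\begin{prop}\label{rigid}
For all $L>0$ and $R\geq1$ there are $\epsilon_2,C>0$, depending only on $d,L,R$, with the following property. If $\|F\|\leq L$ and $\ia f\leq\epsilon\leq\epsilon_2$, then every $R$-stable stationary solution satisfies $\ia\fc\leq C\epsilon$.
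\end{prop}

\begin{proof}
Constants depend only on $d,L,R$, and $\epsilon$ is small in terms of these. By Lemma~\ref{datko}, $\|e^{-tB}\|\leq Re^{-t/R}$. Thus $\|B^{-1}\|\leq R^2$, and the equation $B^\trn Z+ZB=H$ has the unique solution
\[
\mathcal G(H)\defeq\int_0^\infty e^{-tB^\trn}He^{-tB}\,\di t,\qquad\|\mathcal G(H)\|\leq\Gamma\|H\|,\qquad\Gamma\defeq R^3/2 .
\]

\emph{Step 1: the diagonal blocks are positive.} Let $f^i_0\defeq P_if^iP_i$, so that $\|f^i_0\|\leq L$ and $\|f^i-f^i_0\|\leq2\epsilon$. Multiply the equation for $\fc^i$ on the right by $B^{-1}P_i$, and on the left by the transpose of this matrix. Since $P_i\fc^i=P_iB$, we obtain
\[
(B^{-1}P_i)^\trn f^i(B^{-1}P_i)=P_i .
\]
This is Kalman's identity \cite{Kal} at frequency zero. With $T_i\defeq P_iB^{-1}P_i$, it gives $T_i^\trn f^i_0T_i\geq(1-2R^4\epsilon)P_i$. On the range of $P_i$, the matrix $T_i$ is therefore invertible and $f^i_0$ is positive definite. Let $a_i\defeq(f^i_0)^{1/2}\geq0$.

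\emph{Step 2: a dichotomy.} Set
\[
\Delta_i\defeq P_iB-a_i=P_i(\fc^i-a_i),\qquad h^i\defeq\mathcal G(\Delta_i^\trn\Delta_i)\geq0 .
\]
The equation for $\fc^i$ can be rewritten as
\[
B^\trn(\fc^i-a_i)+(\fc^i-a_i)B=\Delta_i^\trn\Delta_i+f^i-f^i_0 .
\]
Consequently
\begin{equation}\label{Dh}
\|\Delta_i-P_ih^i\|\leq2\Gamma\epsilon,\qquad\|\Delta_i\|\leq\Gamma\|\Delta_i\|^2+2\Gamma\epsilon .
\end{equation}
Let $\cI\defeq\{i:\|\Delta_i\|>1/(2\Gamma)\}$, $\Pi\defeq\sum_{i\in\cI}P_i$ and $\Pi^\perp\defeq I-\Pi$.

If $i\in\cI$, then $\|P_ih^i\|\geq1/(4\Gamma)$. Since $\|P_ih^i\|^2\leq\|h^i\|\tr(P_ih^i)$ and $\|h^i\|\leq C$, we deduce that
\begin{equation}\label{low}
\tr(P_ih^i)\geq1/C\qquad\forall\,i\in\cI .
\end{equation}

If $j\notin\cI$, then \eqref{Dh} gives $\|\Delta_j\|\leq4\Gamma\epsilon$, and the same bound holds for $\rho_j=\Delta_jP_j^\perp$. By Lemma~\ref{split}, $\|e^{-tM_j}P_j^\perp\|\leq Re^{-t/(2R)}$. Letting $s\to\infty$ in formula \eqref{duh} for \eqref{ew}, we get $w^j=\int_0^\infty e^{-tM_j}w^j(f)e^{-tB}\,\di t$. By \eqref{star},
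\begin{equation}\label{good}
\|(w^j)_{j\notin\cI}\|_*\leq C\epsilon,\qquad\text{hence}\qquad\|\Pi^\perp E\|\leq C\epsilon .
\end{equation}

If $\cI$ is empty, \eqref{good} and \eqref{eJ} give $\|J_i\|\leq C\epsilon$ for all $i$, and the proof is complete. We assume from now on that $k\defeq|\cI|\geq1$, and seek a contradiction.

\emph{Step 3: the range of $\Pi$ is almost invariant under $B$.} Consider the seminorm
\[
\ell(H)\defeq k^{-1/2}\|\Pi^\perp H\Pi\|_2
\]
on complex matrices. It satisfies
\[
\ell(I)=0,\qquad\ell(H)\leq\sqrt d\,\|\Pi^\perp H\|,\qquad\ell(HH')\leq\ell(H)\|H'\|+\|H\|\ell(H').
\]
We have $k\,\ell(F)^2\leq\sum_{i\in\cI}\|P_i^\perp FP_i\|_2^2\leq kd\epsilon^2$. Since $B^2=F-E$, it follows from \eqref{good} that $\ell(B^2)\leq C\epsilon$.

To pass from $B^2$ to $B$, let $\Omega\defeq\{\re\zeta\geq1/(2R),\ |\zeta|\leq R+1\}$. The spectrum of $B$ lies in the interior of $\Omega$, and $\|(\zeta-B)^{-1}\|\leq2R^2$ on $\partial\Omega$. The squares of the points of $\Omega$ form a compact subset of the simply connected domain $\mathbb C\setminus(-\infty,0]$. By Runge's theorem, for each $\delta>0$ there is a polynomial $q$, depending only on $R$ and $\delta$, with $|q(\zeta^2)-\zeta|\leq\delta$ on $\Omega$. Cauchy's formula gives $\|q(B^2)-B\|\leq C\delta$, and the product rule for $\ell$ gives $\ell(q(B^2))\leq C_\delta\,\ell(B^2)$. Therefore
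\begin{equation}\label{inv}
\ell(B)\leq C\delta+C_\delta\epsilon,
\end{equation}
where $C_\delta$ depends only on $d,L,R,\delta$.

\emph{Step 4: a trace inequality.} Let $h\defeq\sum_{i\in\cI}h^i$ and $a\defeq\sum_{i\in\cI}a_i$. The $\Delta_i$ have mutually orthogonal ranges, so $\sum_{i\in\cI}\Delta_i^\trn\Delta_i=(\Pi B-a)^\trn(\Pi B-a)$. Hence $\|h\|\leq C$.

We now work on the range of $\Pi$, which has dimension $kd$, and write $\tilde H\defeq\Pi H\Pi$. Compressing the equation $B^\trn h+hB=\sum_{i\in\cI}\Delta_i^\trn\Delta_i$, we get
\begin{equation}\label{lyap}
\tilde B^\trn\tilde h+\tilde h\tilde B=\sum_{i\in\cI}\tilde\Delta_i^\trn\tilde\Delta_i-\mathcal E-\mathcal E^\trn,\qquad\mathcal E\defeq\Pi h\Pi^\perp B\Pi .
\end{equation}
For $\eta\in(0,1)$ let $S\defeq(\tilde h+\eta)^{-1}$. Then $\|S\|_2\leq\sqrt{kd}/\eta$ and $\|\mathcal E\|_2\leq C\sqrt k\,\ell(B)$. Multiplying \eqref{lyap} by $S$ and taking the trace gives
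\begin{equation}\label{trace}
2\tr(S\tilde h\tilde B)\leq\sum_{i\in\cI}\tr(\tilde\Delta_iS\tilde\Delta_i^\trn)+\frac{Ck\,\ell(B)}\eta .
\end{equation}
For $i\in\cI$ we have $0\leq\tilde h^i\leq S^{-1}$, that is, $\|(\tilde h^i)^{1/2}S^{1/2}\|\leq1$. It follows that
\[
\tilde h^iS\tilde h^i\leq\tilde h^i,\qquad\|\eta\tilde h^iS\|\leq C\sqrt\eta .
\]
By \eqref{Dh}, $\tilde\Delta_i$ differs from $P_i\tilde h^i$ by a matrix of rank at most $d$ and norm at most $2\Gamma\epsilon$. Using also $0\leq S\tilde h=I-\eta S\leq I$, we find
\begin{align*}
\tr(\tilde\Delta_iS\tilde\Delta_i^\trn)&\leq\tr(P_ih^i)+C\epsilon/\eta,\\
\tr(S\tilde h\tilde\Delta_i)&\geq\tr(P_ih^i)-C(\sqrt\eta+\epsilon).
\end{align*}
Moreover $\tilde B=a+\sum_{i\in\cI}\tilde\Delta_i$, and $\tr(S\tilde ha)\geq0$ because $S\tilde h$ and $a$ are symmetric and non-negative. The sum $\sum_{i\in\cI}\tr(P_ih^i)$ thus appears twice on the left of \eqref{trace} and once on the right. By \eqref{low} and \eqref{inv},
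\[
\frac1C\leq\frac1k\sum_{i\in\cI}\tr(P_ih^i)\leq C\sqrt\eta+\frac{C\delta+C_\delta\epsilon}\eta .
\]
This is impossible if we choose first $\eta$, then $\delta$, and then $\epsilon_2$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{erg}]
For (a), take $g=0$ and apply Lemma~\ref{sqrt} and Theorem~\ref{main}(b).

For (b), let $\fc$ be an $R$-stable stationary solution. Proposition~\ref{rigid} gives $\ia\fc\leq C\epsilon$, and \eqref{NR1} follows from \eqref{eE} and Lemma~\ref{datko}. Let $\fc'$ be a second such solution, and mark the associated matrices with a prime. The differences $Z\defeq B-B'$ and $y^i\defeq w^i-w'^i$ satisfy
\begin{align*}
M_iy^i+y^iB&=-P_i^\perp Z^\trn w'^i-w'^iZ,\\
BZ+ZB'&=-\sum_iP_i\bigl(Z^\trn w^i+B'^\trn y^i\bigr).
\end{align*}
By Lemmas~\ref{split} and~\ref{datko}, the matrices $e^{-tB}$, $e^{-tB'}$ and $e^{-tM_i}P_i^\perp$ have norm at most $Re^{-t/(2R)}$. The first equation then gives $\|y\|_*\leq C\epsilon\|Z\|$. The second gives $\|Z\|\leq C(\epsilon\|Z\|+\|y\|_*)\leq C\epsilon\|Z\|$. For small $\epsilon$ we conclude that $Z=0$ and $y=0$, that is, $\fc=\fc'$.
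\end{proof}

\section{The large-population limit}

In the setting of Theorem~\ref{lim}, the matrix $F$ is a rank-one perturbation of a diagonal one, so its resolvent is explicit.

\begin{proof}[Proof of Theorem~\ref{lim}]
By Remark~\ref{rmknet}, (WI) holds with $L$ independent of $N$ and $\epsilon=O(N^{-1/2})$. Write $\bs b\defeq(\sfb_i)_i$, $\bs1\defeq(1,\dots,1)$ and $D\defeq\diag(\sa_i-\sfb_i/N)$, so that $F=D+\frac1N\bs b\bs1^\trn$. For large $N$ we have $D\geq\frac12(\min\sa)I$. Set
\[
\Theta_N(\tau)\defeq1+\frac1N\bs1^\trn(D+\tau)^{-1}\bs b,\qquad\delta_N\defeq\frac1N+W_1(m_N,m).
\]
The functions $\sfb/(\sa+\tau)$ are Lipschitz uniformly in $\tau\geq0$, so $\sup_\tau|\Theta_N-\Theta|\leq C\delta_N\to0$. Note also that $\Theta$ is continuous and tends to $1$ at infinity.

(a) If $\Theta>0$, then $\inf\Theta_N\geq1/C$ for large $N$. The Sherman--Morrison formula
\begin{equation}\label{SM}
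(F+\tau)^{-1}=(D+\tau)^{-1}-\frac{(D+\tau)^{-1}\bs b\bs1^\trn(D+\tau)^{-1}}{N\Theta_N(\tau)}
\end{equation}
shows that \eqref{NR1} holds uniformly in $N$. Since $G=0$, so does \eqref{NR2}, and parts (a) and (b) of Theorem~\ref{main} apply.

Otherwise $\Theta(\tau_0)=0$ for some $\tau_0\geq0$. Then $\Theta_N(\tau_0)\to0$, and in particular $\bs b\neq0$ for large $N$. The vector $\bs x\defeq(D+\tau_0)^{-1}\bs b$ satisfies $(F+\tau_0)\bs x=\Theta_N(\tau_0)\bs b$ and $|\bs b|\leq C|\bs x|$. So, for each $\mu>0$, condition \eqref{NR1} fails when $N$ is large. By Theorems~\ref{main}(c) and~\ref{erg}(b), for each $R$ and all large $N$, neither $c_N$ nor any stationary solution is $R$-stable.

(b) We have $\bar B(s)=A\tanh(sA)$, and we set $\bar B(\infty)\defeq A$. The partial fraction expansion of $\tanh$, and \eqref{intA} when $s=\infty$, give
\[
\bar B(s)=\int F(F+\omega^2)^{-1}\,n_s(\di\omega),\qquad
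\varphi_s=\int\frac{\sa}{\sa+\omega^2}\,n_s(\di\omega),\qquad
\int\frac{n_s(\di\omega)}{1+\omega^2}\leq1 .
\]
By \eqref{SM},
\[
F(F+\tau)^{-1}=D(D+\tau)^{-1}+\frac{\tau\,(D+\tau)^{-1}\bs b\bs1^\trn(D+\tau)^{-1}}{N\Theta_N(\tau)} .
\]
Replacing $D$ by $\diag(\sa_i)$ and $\Theta_N$ by $\Theta$ changes the right-hand side by at most $C\delta_N/(1+\tau)$ in operator norm. Put $\tau=\omega^2$ and integrate against $n_s$. This proves the required estimate for $\bar B(s)$. To conclude, recall that $\|B(c_N(s))-\bar B(s)\|\leq C/N$ for all $s\in(0,\infty]$, by Theorem~\ref{main}.
\end{proof}

\begin{rmk}
When $\sfb(\lambda)\neq0$, the ratio $k_s(\lambda,\lambda')/\sfb(\lambda)$ is a strictly decreasing function of $\sa(\lambda')$. If $\sa$ is not constant on the support of $m$, the limit feedback of such a player therefore depends on the joint distribution of labels and states, and not only on the barycentre of the states. In this respect our limit differs from the one stated in \cite[Theorem~2.8]{Red}, which we have not used.
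\end{rmk}

\end{document}
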